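\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\def \E{{\mathbb{E}}}
\def \cX{{\mathcal{X}}}
\def \cE{{\mathcal{E}}}
\def \Sh{{\hat{S}}}
\def \Ccut{{C_{\mathrm{cut}}}}
\def \Ciid{{C_{\mathrm{iid}}}}

\title{Tight Information-Theoretic Bounds for \\ Adaptive Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We characterize the number of adaptive samples needed to find $K$ salient variables among $N$, including the leading constant, for general observation models. The result covers every finite model when $K$ is fixed, and every finite pooling model when $K=N^{\theta+o(1)}$ with $0\le\theta\le1$. It consists of a lower bound, which tightens the mutual information bound of Aksoylar and Saligrama by a factor that can approach $K$, and a design that meets it. We obtain closed-form thresholds for noisy threshold group testing and for compressive sensing (CS) with a power constraint on each column. We also show that the supremum of the gain from adaptivity over symmetric models is exactly $K^{K+1}/K!$. Large gains are therefore possible without any sum-power constraint, contrary to a conjecture of the same authors.
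\end{abstract}

\section{Introduction}

In a sparse recovery problem, an observation $Y$ depends on variables $X_1,\ldots,X_N$ only through an unknown set $S$ of $K$ of them. An adaptive design chooses the variables for each sample after seeing the earlier observations. Aksoylar and Saligrama \cite{AS} proved a lower bound on the number of samples $T$ that applies to all such problems at once. Their bound treats the salient variables as if a design could give them any joint distribution. But the design does not know $S$, and any useful dependence among these variables has to be created by earlier samples. We account for this cost and show that the resulting bound is exact.

Our formula is expressed through feedback protocols for the multiple-access channel from $X_S$ to $Y$. A protocol $\pi$ has an information rate $R(\pi)$ and a verification rate $V(\pi)$, neither of which involves $N$. For pooling models with $K\to\infty$ and $K=N^{\theta+o(1)}$, we prove that the optimal number of samples satisfies
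\[
  \frac{T}{K\log N}\to\inf_\pi\max\left\{\frac{1-\theta}{R(\pi)},\frac{1}{V(\pi)}\right\}.
\]
The formula has a maximum and not a sum, because the samples that locate the salient variables can also be made to certify them. For fixed $K$ only $R$ matters, and we allow asymmetric models and latent parameters.

The infimum is a multi-letter expression in general, and we evaluate it in several cases. For linear CS with signal-to-noise ratio $s$ and a power constraint on each column, the limit is $\max\{(1-\theta)/C,\,2/s\}$, where $C>0$ solves $2\sinh^2C=sC$. At $s=2$ and $\theta=0$ this is about $1.24$. Here the bound of \cite{AS} gives $1$, and nonadaptive designs need at least $1.82$.

The link between screening and multiple access is due to Malyutov and coauthors, who solved the nonadaptive problem for fixed $K$ \cite{Mal78,MM80,Mal13}. For fixed $K$, our constant corresponds to the equal-rate point of Kramer's multi-letter feedback capacity region \cite{Kra03}. Aldridge \cite{Ald} compared adaptive group testing to coding with feedback. The sharper adaptive results that we know of concern particular models, mainly group testing. They include the noiseless threshold \cite{BJA}, upper and lower bounds under noise \cite{Sca,WG}, and the exact noisy threshold for linear sparsity \cite{HKSZ}. Adaptive CS under a total power constraint is treated in \cite{MN}. We know of no earlier matching bounds for general models with growing $K$.

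An exact formula also lets us ask how much adaptivity can help. It was conjectured in \cite{AS} that it helps only under constraints of the sum-power type. Some gain without constraints is to be expected, since feedback can enlarge a multiple-access capacity region \cite{GW}. We determine the largest gain for each $K$ and find that it is exponential in $K$.

\section{A Multiple-Access Framework for Sparse Recovery}

Logarithms are natural, $h$ is the binary entropy function and $[N]=\{1,\ldots,N\}$. Let $K\le N/2$, and let $S=(S_1,\ldots,S_K)$ be a uniformly random $K$-subset of $[N]$ listed in random order. At time $t$ a design chooses $X^{(t)}\in\cX^N$ as a function of $Y^{(1:t-1)}$ and of its own randomness $U_0$. It then observes $Y^{(t)}\sim W(\cdot|X_S^{(t)})$. The model may have a latent parameter $\beta$, drawn once and independently of $S$, in which case $W=W_\beta$. We fix a symbol $0\in\cX$.

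Let $P_e$ be the probability that the set $S$ is not recovered from $T$ samples. Given $K=K(N)$, the \emph{threshold} $c$ is the infimum of the constants $c'$ for which $T\le c'K\log N$ allows $P_e\to0$.

A model is \emph{finite} if its input alphabet, its output alphabet and the support of $\beta$ are finite. A \emph{pooling model} is a finite model without a latent parameter in which $W(\cdot|x)=W_{z(x)}$, where the vector $z(x)$ counts the occurrences of each nonzero symbol in $x$. The distributions $W_z$ do not depend on $N$ and are not all equal. They are otherwise arbitrary. Group testing with output noise, dilution, thresholds or several concentration levels has this form. For fixed $K$, so does every \emph{symmetric} model, by which we mean a nonconstant finite channel that is invariant under permutations of its inputs.

The bound that we tighten is the following. For $A\subseteq[K]$, write $X_A$ for $(X_{S_k})_{k\in A}$.

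\begin{theorem}[Aksoylar and Saligrama \cite{AS}]\label{thm:AS}
If $P_e\to0$, then
\begin{equation}\label{eq:AS}
  T\ge(1-o(1))\max_{\emptyset\ne A\subseteq[K]}\frac{\log\binom{N-K+|A|}{|A|}}{\bar I_A},
\end{equation}
where $\bar I_A=\frac1T\sum_tI(X_A^{(t)};Y^{(t)}|X_{A^c}^{(t)},\beta)$.
\end{theorem}

For fixed $K$ and no latent parameter, optimizing \eqref{eq:AS} over input distributions gives $c\ge1/\Ccut$, where
\[
  \Ccut=\max_{P_{X_S}}\min_{A\ne\emptyset}\frac{K}{|A|}I(X_A;Y|X_{A^c}).
\]
For fixed $K$ and a symmetric model, the threshold of nonadaptive designs is $1/\Ciid$, where $\Ciid$ is the maximum of $I(X_S;Y)$ over IID inputs \cite{Mal78,Mal13}.

A \emph{protocol} $\pi$ with $d$ users and length $L$ has a shared random variable $U$ and finite-valued messages $M_1,\ldots,M_d$, all independent. At time $t$, user $k$ supplies the $k$-th input of $W$ as a function of $(U,M_k,Y^{(1:t-1)})$. For a general model $d=K$, whereas a pooling model allows any $d$. We write $Y^L$ for the outputs and define
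\begin{align*}
  R(\pi)&=\min_{\emptyset\ne A\subseteq[d]}\frac{d}{|A|L}I(M_A;Y^L|M_{A^c},U),\\
  V(\pi)&=\frac1L\sum_{t=1}^L\E\,v(X^{(t)}),\\
  v(x)&=\sum_{k=1}^dD\big(W(\cdot|x)\,\|\,W(\cdot|x^{k\to0})\big).
\end{align*}
Here $X^{(t)}$ is the vector of the users' inputs, and $x^{k\to0}$ is $x$ with its $k$-th entry set to $0$. We allow $V=\infty$. For a channel with $K$ inputs, $C(W)$ is the supremum of $R(\pi)$ over $K$-user protocols.

\section{A Tight Bound for Adaptive Recovery}

We first state the lower bound, which holds for all $N$ and $K$ and for arbitrary alphabets. If there is a latent parameter, it applies conditionally on each value of $\beta$.

\begin{theorem}[Adaptive lower bound]\label{thm:LB}
For every design with $T$ samples and error probability $P_e$, there is a $K$-user protocol $\pi$ of length $T$, with inputs distributed as $(X_S^{(t)})_{t\le T}$, such that
\begin{align}
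  T\,R(\pi)&\ge K\big[(1-P_e)\log\lfloor N/K\rfloor-h(P_e)\big],\label{eq:R}\\
  T\,V(\pi)&\ge K\big[(1-P_e)\log(N-K+1)-h(P_e)\big].\label{eq:V}
\end{align}
\end{theorem}

Our main result is that these two conditions are also sufficient, to first order.

\begin{theorem}[Exact threshold]\label{thm:main}
(a) For every pooling model, if $K\to\infty$ and $\log K/\log N\to\theta\in[0,1]$, then
\begin{equation}\label{eq:main}
  c=\inf_{\pi:R(\pi)>0}\max\left\{\frac{1-\theta}{R(\pi)},\frac1{V(\pi)}\right\},
\end{equation}
where $\pi$ may have any number of users.

(b) For every finite model, if $K$ is fixed, then $c=\max_b1/C(W_b)$, where $b$ ranges over the support of $\beta$.
\end{theorem}

Inequality \eqref{eq:V} is a relaxation of the terms $|A|=1$ in \eqref{eq:AS}. The gain over Theorem \ref{thm:AS} comes from \eqref{eq:R}, which requires the inputs to be generated from independent messages.

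\begin{IEEEproof}[Proof of Theorem \ref{thm:LB}]
Cut $K$ disjoint lists of length $\lfloor N/K\rfloor$ from a uniformly random permutation of $[N]$. Let $M_1,\ldots,M_K$ be independent uniform positions, and let $S_k$ be entry $M_k$ of list $k$. Then $S$ has the required distribution. Let $U$ consist of $U_0$ and the lists. The input $X_{S_k}^{(t)}$ is a function of $(U,M_k,Y^{(1:t-1)})$, so we have a protocol. Given $U$, the set $S$ determines all the messages. Fano's inequality therefore gives
\[
  I(M_A;Y^T|M_{A^c},U)\ge(1-P_e)|A|\log\lfloor N/K\rfloor-h(P_e),
\]
which implies \eqref{eq:R}.

Now drop the lists and condition on $U_0$ and $S_{-k}=(S_i)_{i\ne k}$. Then $S_k$ is uniform on $N-K+1$ values, so $I(S_k;Y^T|S_{-k},U_0)$ is at least the bracket in \eqref{eq:V}. Let $Q_k$ be the distribution of the outputs when the same design is run with the $k$-th input of $W$ held at $0$. It depends only on $(S_{-k},U_0)$. Hence
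\begin{align*}
  &I(S_k;Y^T|S_{-k},U_0)\le\E\,D(P_{Y^T|S,U_0}\|Q_k)\\
  &\quad=\sum_t\E\,D\big(W(\cdot|X_S^{(t)})\,\|\,W(\cdot|(X_S^{(t)})^{k\to0})\big)
\end{align*}
by the chain rule. Summing over $k$ gives \eqref{eq:V}.
\end{IEEEproof}

The matching design uses three lemmas. Given a $d$-user protocol $\pi$ for a pooling model and $J\ge d$, let $\pi_J$ be the $J$-user protocol that runs an independent copy of $\pi$ on each ordered $d$-tuple of distinct users in turn. Idle users send $0$. Its length is $L_J=LJ!/(J-d)!$.

\begin{lemma}[Symmetrization]\label{lem:sym}
We have $V(\pi_J)=V(\pi)$ and $R(\pi_J)=\frac1LI(M_{[d]};Y^L|U)\ge R(\pi)$.
\end{lemma}

\begin{IEEEproof}
Idle users contribute nothing to $v$, which gives the first claim. In $\pi_J$ the messages are independent, so $A\mapsto I(M_A;Y^{L_J}|M_{A^c},U)$ is submodular. It vanishes at $\emptyset$ and depends only on $|A|$, so it is concave in $|A|$. The minimum defining $R(\pi_J)$ is thus attained at $A=[J]$, where the contributions of the copies add.
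\end{IEEEproof}

A \emph{bin} is a set of indices. It is \emph{empty}, \emph{single} or \emph{crowded} if it contains zero, one or more salient indices. To \emph{run} a $d$-user protocol on $d$ disjoint bins, draw a fresh $U$ and give every index in bin $k$ its own independent copy of $M_k$. At each step, set its variable to the input that user $k$ would send with that message. Set all other variables to $0$.

\begin{lemma}[Search]\label{lem:search}
Fix $\pi$ and $\delta>0$. Run $\pi$ $n$ times on $d$ single bins, where the salient index of bin $k$ supplies input $k$. If each bin has size at most $\exp\{n(LR(\pi)/d-\delta)\}$, then the salient indices can be decoded with error probability $o(1)$ as $n\to\infty$, uniformly over the bins.
\end{lemma}

\begin{IEEEproof}
This is the usual multiple-access coding argument \cite{CT}. Put $r=LR(\pi)/d$ and
\[
  \imath_A=\log\frac{P(M_A|M_{A^c},U,Y^L)}{P(M_A)}.
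\]
This variable is integrable, with mean at least $|A|r$. Accept a tuple of indices if, for every nonempty $A$, the sum of its values of $\imath_A$ over the runs exceeds $n|A|(r-\delta/2)$. The true tuple is accepted with probability $1-o(1)$ by the law of large numbers. For a tuple that is wrong exactly on $A$, the exponential of this sum has mean at most $1$. By Markov's inequality and a union bound, some such tuple is accepted with probability at most $e^{-n|A|\delta/2}$.
\end{IEEEproof}

\begin{lemma}[Screening]\label{lem:screen}
For every pooling model there are $\gamma,\kappa,m_0>0$ with the following property. Let $m\ge m_0$. Suppose that among some disjoint bins, between $(1-\gamma)m$ and $(1+\gamma)m$ are single and at most $\gamma m$ are crowded. Then $m\ell$ samples suffice to label the bins as empty or single so that each bin that is not crowded is mislabeled with probability at most $3e^{-\kappa\ell}$.
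\end{lemma}

\begin{IEEEproof}
Let $Z$ have independent Poisson entries with means $\lambda_a>0$, $a\ne0$, and let $e_a$ be the unit count vector of symbol $a$. The $W_z$ are not all equal, so uniqueness of power series shows that $\lambda\mapsto\E W_Z$ is not constant. Hence, for some $\lambda$, $a$ and $y$,
\[
  \Delta=\partial_{\lambda_a}\E W_Z(y)=\E W_{Z+e_a}(y)-\E W_Z(y)\ne0.
\]
In each sample, independently give each bin a symbol, equal to $a'\ne0$ with probability $\lambda_{a'}/m$. All its variables take this symbol, and variables outside the bins are $0$.

Fix a bin. The counts contributed by the other bins are within total variation distance $O(\gamma+1/m)$ of $Z$. Choose $\gamma$ and $m_0$ to make this distance at most $|\Delta|/4$. The fixed bin receives $a$ at least $\lambda_a\ell/2$ times, except with probability $e^{-\lambda_a\ell/8}$. Compare the frequency of $y$ in these samples with $\E W_Z(y)+\Delta/2$, and apply Hoeffding's inequality.
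\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(a)]
If $P_e\to0$, the protocol of Theorem \ref{thm:LB} eventually has $R>0$, and \eqref{eq:R} and \eqref{eq:V} give the lower bound.

For the upper bound, fix $\pi$ with $R(\pi)>0$ and a constant $c_0$ larger than the maximum in \eqref{eq:main}. Take a small $\eta>0$ with $c_0V(\pi)>1+4\eta$. We give a design with $(c_0+O(\eta))K\log N$ samples, where the implied constant depends only on the model. For random quantities, $o(K)$ is meant in probability.

For each $a\ne0$ and each count vector $z$ with total less than $d$, choose a real function $g_{z,a}$ with
\begin{equation}\label{eq:g}
  \textstyle\sum_yW_z(y)e^{g_{z,a}(y)}\le1.
\end{equation}
By the Donsker--Varadhan formula, the supremum of its mean under $W_{z+e_a}$ is $D(W_{z+e_a}\|W_z)$, even when this is infinite. We can therefore arrange that, under $\pi$,
\begin{equation}\label{eq:mean}
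  \frac{c_0}{L}\sum_{t,k}\E\,g_{z(X_{-k}^{(t)}),X_k^{(t)}}(Y^{(t)})\ge1+4\eta,
\end{equation}
where $g_{z,a}=0$ for all other pairs $(z,a)$. Let $G=\max|g|<\infty$. Fix $\epsilon\in(0,1)$ with $2Gc_0d^2\epsilon\le\eta$, and then an integer $J\ge\max\{d,1/(\eta\epsilon^2)\}$.

\emph{Stage 1: isolation.} Split $[N]$ as evenly as possible into $B=\min\{N,\lceil K\log N\rceil\}$ bins. A given salient index shares its bin with another with probability at most $1/\log N$. So $K-o(K)$ bins are single and $o(K)$ are crowded. Apply Lemma \ref{lem:screen} with $m=K$ and $\ell=\lceil\sqrt{\log N}\rceil$. This takes $o(K\log N)$ samples and mislabels $o(K)$ bins.

Group the bins labeled single into as many \emph{teams} of $J$ as possible, up to $K/J$ teams. Call a team \emph{good} if all its bins are single. There are $K/J-o(K)$ good teams and $o(K)$ others.

\emph{Stage 2: search.} Run $\pi_J$ on each team $n=\lfloor c_0J\log N/L_J\rfloor$ times. This takes at most $c_0K\log N$ samples. Each bin is active in $nL_Jd/J\le c_0d\log N$ of them. Decode one \emph{candidate} from each bin of each team, arbitrarily if the decoder fails, and let $\Sh$ be the set of candidates. Call a candidate \emph{false} if it is not salient.

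The bins have size at most $N^{1-\theta+o(1)}$, and $c_0R(\pi_J)>1-\theta$ by Lemma \ref{lem:sym}. By Lemma \ref{lem:search}, each good team is decoded correctly with probability $1-o(1)$. Thus $\Sh$ and $S$ differ in $o(K)$ indices.

\emph{Stage 3: completion.} Take the indices outside $\Sh$ together with $m=\lceil\eta K\rceil$ candidates, and make each index its own bin. Of these, $m\pm o(K)$ are salient. Lemma \ref{lem:screen} with $\ell=\lceil2\kappa^{-1}\log N\rceil$ classifies all of them correctly with probability $1-o(1)$, using $O(\eta K\log N)$ samples. We now know $F=S\setminus\Sh$.

We also know a number of salient indices that tends to infinity, and they let us \emph{check} any index $j$. Fix $z^*$ and $a^*$ with $W_{z^*}\ne W_{z^*+e_{a^*}}$. Produce the counts $z^*$ on known salient indices other than $j$, set $X_j=a^*$, and set the rest to $0$. With $O(\log N)$ checks we classify $j$ with error probability at most $N^{-2}$.

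\emph{Stage 4: audit.} For each team, make $O(\epsilon^{-2}\log N)$ checks, each on an independently and uniformly chosen candidate of the team. Some output has a probability that is a nonconstant affine function of the fraction of false candidates. By Hoeffding's inequality we estimate this fraction to within $\epsilon/3$, except with probability $N^{-2}$. A team \emph{passes} if the estimate is below $\epsilon/2$.

With probability $1-o(1)$, all correctly decoded good teams pass, and every passing team has fewer than $\epsilon J$ false candidates. By the choice of $J$, this stage takes $O(\eta K\log N)$ samples.

\emph{Stage 5: certification.} We now reuse the samples of Stage 2. Let $z_j^{(t)}$ be the count vector of $X^{(t)}$ on $S\setminus\{j\}$, and define the score
\[
  \Lambda_j=\sum_{t\in\text{Stage 2}}g_{z_j^{(t)},X_j^{(t)}}(Y^{(t)}).
\]
The decoder computes the version $\hat\Lambda_j$ in which $\Sh\cup F$ replaces $S$. It accepts candidate $j$ if its team passed and $\hat\Lambda_j>(1+2\eta)\log N$. It classifies the other candidates by checks, giving up if there are more than $\eta K$ of them. The output consists of $F$, the accepted candidates and the candidates classified as salient. It remains to prove two claims.

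\emph{No false candidate is accepted, with probability $1-o(1)$.} Condition on $S$ and let $j\notin S$. Given the past, $Y^{(t)}$ has distribution $W_{z_j^{(t)}}$. By \eqref{eq:g}, the exponentials of the partial sums of $\Lambda_j$ form a supermartingale. So, except with probability $N^{-\eta}$,
\begin{equation}\label{eq:null}
  \Lambda_j\le(1+\eta)\log N\quad\text{for all }j\notin S.
\end{equation}
Let $j$ be a false candidate in a passing team. The set $\Sh\cup F$ consists of $S$ and the false candidates. Hence the terms of $\hat\Lambda_j$ and $\Lambda_j$ differ only when the bins of $j$ and of another false candidate are both active.

Since $\pi_J$ uses all $d$-tuples equally often, a given teammate is active in a fraction $(d-1)/(J-1)\le d/J$ of the samples in which $j$ is active. At most $\epsilon d\cdot c_0d\log N$ terms therefore differ, each by at most $2G$. This gives $|\hat\Lambda_j-\Lambda_j|\le\eta\log N$, and by \eqref{eq:null} $j$ is not accepted.

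\emph{All but $o(K)$ candidates are accepted.} For a salient index $j$ in a good team, $\Lambda_j$ is a sum of $n$ bounded IID variables, one for each run. By \eqref{eq:mean} and the symmetry of $\pi_J$, its mean is at least $(1+4\eta-o(1))\log N$. So it exceeds $(1+2\eta)\log N$ with probability $1-o(1)$. If the team is decoded correctly, it passes and $\hat\Lambda_j=\Lambda_j$. The claim follows from Markov's inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(b)]
If $P_e\to0$, then the error probability given $\beta=b$ tends to $0$ for each $b$, and \eqref{eq:R} gives the lower bound. For the upper bound we may assume that every $C(W_b)$ is positive. Then every $W_b$ depends on each of its inputs.

Split $[N]$ evenly into a constant number $B$ of bins. With probability at least $1-K^2/B$, none is crowded. Try each of the $|\cX|^B$ assignments of symbols to bins $\lceil\sqrt{\log N}\rceil$ times. Only finitely many maps from assignments to output distributions are possible, so we learn the true map with probability $1-o(1)$.

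Choose any $b$ and any ordered $K$-tuple of distinct bins that would produce this map. The map depends on exactly the nonempty bins. So the chosen bins are the nonempty ones, and in the chosen order they act on $Y$ through $W_b$. For any $\delta>0$, Lemma \ref{lem:search} with a nearly optimal protocol now finds $S$ from $(1+\delta)K\log N/C(W_b)$ samples. Finally, let $B\to\infty$ slowly.
\end{IEEEproof}

Several parts of this design are borrowed. Isolating items and then identifying them by a channel code is the approach of \cite{WG}. Repairing an approximate solution in later stages follows \cite{Sca}, and Lemma \ref{lem:screen} is a form of separate testing of inputs \cite{MM80}. The additional difficulty in a general model is that several salient variables share each sample, so that one false candidate distorts the evidence about the others. The audit and the use of all $d$-tuples bound this distortion for every candidate in a passing team.

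\section{Applications}

We evaluate the threshold for group testing and then extend it to linear CS. We end with the models that are furthest from the earlier bounds.

\subsection{Group Testing}

In noisy threshold group testing, $\cX=\{0,1\}$ and there are a fixed integer $\tau\ge1$ and distributions $P_0\ne P_1$. A test has output distribution $P_1$ if it contains at least $\tau$ defectives, and $P_0$ otherwise. See \cite{HMR} for the noiseless nonadaptive problem. Let $I(\alpha)$ be the mutual information of the channel $(P_0,P_1)$ under a Bernoulli$(\alpha)$ input.

\begin{corollary}\label{cor:GT}
In the regime of Theorem \ref{thm:main}(a), noisy threshold group testing has
\[
  c=\inf_{0<\alpha<1}\max\left\{\frac{1-\theta}{I(\alpha)},\frac1{\tau\alpha D(P_1\|P_0)}\right\}.
\]
At $\theta=1$, every pooling model has $c=1/\sup_xv(x)$, where $x$ ranges over input vectors of all lengths.
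\end{corollary}

\begin{IEEEproof}
Suppose that a protocol reaches the threshold $\tau$ in an expected fraction $\alpha$ of its steps. Then $R\le I(\alpha)$ by the chain rule and concavity. Also $V\le\tau\alpha D(P_1\|P_0)$, since $v(x)$ equals $\tau D(P_1\|P_0)$ when $z(x)=\tau$ and is zero otherwise. To attain both bounds, let $\tau-1$ users send $1$, let another send a Bernoulli$(\alpha)$ bit, and apply Lemma \ref{lem:sym}.

For the second claim, $V\le\sup v$ always holds. To approach this value with $R>0$, repeat a fixed $x$ many times, append one informative step, and apply Lemma \ref{lem:sym}.
\end{IEEEproof}

For $\tau=1$, binary outputs and linear sparsity, this agrees with \cite{HKSZ}. In threshold testing the lower bound can also be extracted from \eqref{eq:AS}, so the new content of the first formula is its achievability. The next models require the stronger lower bound.

\subsection{Compressive Sensing}

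Let $Y^{(t)}=\sum_j\beta_jX_j^{(t)}+Z^{(t)}$, with real inputs and IID standard Gaussian noise. The $\beta_j$ are IID uniform signs on $S$ and are zero elsewhere. For a fixed $s>0$, we require of every column $j$ that
\begin{equation}\label{eq:power}
  \E\Big[\sum_{t=1}^T(X_j^{(t)})^2\,\Big|\,S,\beta\Big]\le\frac{sT}{K}.
\end{equation}
A design therefore cannot move power from other columns onto the support.

\begin{theorem}\label{thm:CS}
Let $C_s$ be the positive solution of $2\sinh^2C=sC$. If $K\to\infty$ and $\log K/\log N\to\theta\in[0,1]$, then the threshold under \eqref{eq:power} is
\[
  c=\max\left\{\frac{1-\theta}{C_s},\frac2s\right\}.
\]
\end{theorem}

We use the following theorem of Sula, Gastpar and Kramer \cite{SGK}, whose achievability part is from \cite{Kra02}. The $d$-user Gaussian multiple-access channel with feedback, unit noise and power $s/d$ per user has sum capacity $C_{s,d}=\frac12\log(1+s\psi)$, where $\psi\in[1,d]$ solves
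\[
  (1+s\psi)^{d-1}=\big(1+s\psi(1-\psi/d)\big)^d.
\]
The limit of many users was studied in \cite{Kra21}, and we recall how to compute it. With $u=s\psi^2/(1+s\psi)$, the equation reads $\log(1+s\psi)=-d\log(1-u/d)\ge u$. So $\psi$ stays bounded as $d\to\infty$, and every limit point satisfies $\log(1+s\psi)=u$. Substituting $e^{2C}=1+s\psi$ gives $2\sinh^2C=sC$, which has one positive root. Hence $C_{s,d}\to C_s$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:CS}]
\emph{Lower bound.} Condition on signs $(\beta_{S_k})_{k\le K}$ for which the error probability is at most $P_e$, and absorb them into the inputs. The protocol of Theorem \ref{thm:LB} has power at most $s/K$ per user. Here $v(x)=\|x\|^2/2$, so $V\le s/2$.

Lemma \ref{lem:search} turns this protocol into random feedback codes of any sum rate below $R$. By the law of large numbers we may silence a user that is about to exceed power $(s+\delta)/K$, and we may then fix the shared randomness. Thus $R\le C_{s+\delta,K}$ for every $\delta>0$. Now use \eqref{eq:R} and \eqref{eq:V}, letting $K\to\infty$ and then $\delta\to0$.

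\emph{Upper bound.} Let $c_0$ exceed the claimed threshold. For large $d$, take a long feedback code with total power at most $s$, small error probability and sum rate close to $C_s$. Clipping its inputs to $[-G,G]$ changes its error probability and expected energy arbitrarily little, because $G^2P(\max_{k,t}|X_k^{(t)}|>G)\to0$ as $G\to\infty$. Append one step with constant inputs to make the total power exactly $s$, enlarging $G$ if needed.

By Fano's inequality and Lemma \ref{lem:sym}, whose proof applies unchanged, we obtain a protocol $\pi$ with inputs bounded by $G$ such that $R(\pi)>(1-\theta)/c_0$ and $V(\pi)=s/2$. We follow the five stages above, with $c_0s/2>1+4\eta$ and $2G^2c_0d^3\epsilon\le\eta$.

Lemma \ref{lem:screen} is replaced by a correlation measurement. Let $\gamma_i$ be the sum of $\beta_j$ over bin $i$. For $n'$ samples, give bin $i$ the entries $\xi_{it}\sqrt{\cE/n'}$, with IID uniform signs $\xi_{it}$. Each column involved spends energy $\cE$. The estimate
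\[
  \hat\gamma_i=(\cE n')^{-1/2}\textstyle\sum_t\xi_{it}Y^{(t)}
\]
has a centered sub-Gaussian error with variance proxy $1/\cE+\|\gamma\|^2/n'$.

In Stage 1, use $\cE=\sqrt{\log N}$ and $n'=\lceil K\cE\rceil$. Since $\E\|\gamma\|^2=K$, the proxy is at most $2(\log N)^{-1/4}$ with probability $1-o(1)$. Rounding then recovers all but $o(K)$ of the $\gamma_i$. Form teams from the bins rounded to $\pm1$, and in Stage 2 multiply their inputs by these signs. Let $\sigma_j$ be the sign assigned to the bin of $j$. A good team must now also have correct signs, and candidate $j$ counts as false if $\sigma_j\ne\beta_j$.

In Stage 3, make two passes over the individual indices outside $\Sh$, each with $n'=\lceil\eta K\log N\rceil$. Now $\|\gamma\|^2\le|F|=o(K)$, so the proxy is $(1+o(1))/\cE$. The first pass has $\cE=(2+\eta)\log N$ and keeps $j$ if $|\hat\gamma_j|\ge(\log N)^{-1/4}$. It loses a given salient index with probability $o(1/N)$, and it keeps any other given index with probability $o(1)$. The second pass measures only the kept indices, with $\cE=20\log N$. Rounding finds $F$ and its signs with probability $1-o(1)$.

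A check of candidate $j$ sets $X_j=\sigma_j$ and all other variables to $0$. Its mean $\sigma_j\beta_j$ is $1$ for a correct candidate, and is $0$ or $-1$ for a false one. So the audit works if we pass the teams with average output above $1-\epsilon/2$, and $O(\log N)$ checks determine $\beta_j$.

In Stage 5, use the score
\[
  \Lambda_j=\sum_t\Big[\sigma_jX_j^{(t)}\Big(Y^{(t)}-\sum_{i\ne j}\beta_iX_i^{(t)}\Big)-\tfrac12(X_j^{(t)})^2\Big],
\]
and obtain $\hat\Lambda_j$ by substituting the estimated coefficients on $\Sh\cup F$. For $j\notin S$, $e^{\Lambda_j}$ is a likelihood ratio, so \eqref{eq:null} holds. For a salient index in a good team, $\Lambda_j$ is a sum of integrable IID terms with total mean $(c_0s/2-o(1))\log N$. A sample shared with other false candidates changes a term by at most $2dG^2$, which takes the place of $2G$. As before, no index outside $S$ is accepted and all but $o(K)$ candidates are accepted.

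It remains to verify \eqref{eq:power}. Permute the columns and flip their signs at random at the start. It then suffices to bound the expected energy of a random salient column and of a random nonsalient column. No column ever spends more than $O(\log N)$, so events of probability $o(1)$ are negligible.

A salient index is, with probability $1-o(1)$, an accepted candidate in a good team. In expectation it spends at most $sc_0\log N$ in Stage 2 and $O(\eta\log N)$ elsewhere. A nonsalient index lies outside all teams with probability $1-o(1)$. Indeed, the teams cover $o(N)$ indices if $B<N$, and they cover $o(K)$ nonsalient indices if $B=N$. Its expected energy is thus at most $(2+\eta+o(1))\log N$, and $2<sc_0$. Adding $O(\eta K\log N)$ zero rows therefore ensures \eqref{eq:power}.
\end{IEEEproof}

For $s\le2$, optimizing \eqref{eq:AS} over input distributions gives no more than $c\ge2/s$. To see this, let the $\beta_jX_j$, $j\in S$, be centered jointly Gaussian with variance $s/K$ and common correlation $\rho=K^{-1/2}$. Put $x=s(1-\rho)|A|/K$. The variance of their sum over $A$, given the others, is
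\[
  \frac{x}{1-|A|\rho/(1-\rho+K\rho)}\ge\frac{x}{1-x/2}.
\]
Hence $\bar I_A\ge x/2$, and every ratio in \eqref{eq:AS} is at most $(2/s+o(1))K\log N$. Since $C_s<s/2$, Theorem \ref{thm:CS} is strictly stronger for $\theta<1-2C_s/s$.

A nonadaptive design has average output variance at most $1+s$, so by Fano's inequality its constant is at least $2(1-\theta)/\log(1+s)$. For $s=2$ we have $C_s\approx0.808$, which gives the three constants quoted in the Introduction.

\subsection{Extremal Models}

For fixed $K$, Theorem \ref{thm:main}(b) identifies $\Ccut/C(W)$ as the factor by which \eqref{eq:AS} falls short, and $C(W)/\Ciid$ as the gain from adaptivity.

\begin{theorem}\label{thm:ext}
For each $K\ge2$, over all symmetric models,
\[
  \sup_W\frac{\Ccut}{C(W)}=K,\qquad\sup_W\frac{C(W)}{\Ciid}=\frac{K^{K+1}}{K!}.
\]
\end{theorem}

The first identity needs an entropy inequality. Let $p$ be an odd prime, and let $\mathcal P=\{(u,u^2):u\in\mathbb F_p\}$. Two distinct points of this parabola are determined by their difference.

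\begin{lemma}\label{lem:par}
Let $X_1,\ldots,X_K\in\mathbb F_p^2$ be random with $\sum_kX_k\in\mathcal P$, and put $\Delta=\sum_kH(X_k)-H(X)$. Then
\[
  H(X)\le\log p+K\log2+K^2\Delta.
\]
\end{lemma}

\begin{IEEEproof}
Given $X$, independently draw each $X_i'$ from the conditional distribution of $X_i$ given $X_{-i}$. Note that $I(X_i;X_{-i})\le\Delta$. By conditional independence,
\begin{align*}
  I(X_k;X'|X_{-k})&\le\sum_{i\ne k}\big[H(X_i')-H(X_i'|X)\big]\\
  &=\sum_{i\ne k}I(X_i;X_{-i})\le(K-1)\Delta.
\end{align*}
Thus $H(X_k)\le H(X_k|X_{-k},X')+K\Delta$.

Let $E_k$ be the event that $X'$ differs from $X$ exactly in coordinate $k$. Outside $E_k$, the pair $(X_{-k},X')$ determines $X_k$. Indeed, if $X_i'\ne X_i$ for some $i\ne k$, then $X_i'-X_i$ is a difference of two points of $\mathcal P$ and determines $\sum_jX_j$. Otherwise $X_k=X_k'$. On $E_k$, there are at most $p$ possible values of $X_k$ given $X_{-k}$. Hence
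\[
  H(X_k|X_{-k},X')\le\log2+P(E_k)\log p.
\]
The events $E_k$ are disjoint, so summing over $k$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ext}]
\emph{Upper bounds.} Let $C_*$ be the largest capacity from one input to $Y$ when the others are held constant. Lemma \ref{lem:sym}, Theorems \ref{thm:AS} and \ref{thm:main}(b), and the choice $|A|=1$ give
\[
  C_*\le C(W)\le\Ccut\le KC_*.
\]
The configuration that attains $C_*$ has $K$ roles, one signaling and $K-1$ constant. Let each input choose a role independently and uniformly. The roles are distinct with probability $K!/K^K$. Conditioning on them cannot increase $I(X_S;Y)$, so $\Ciid\ge C_*K!/K^K$. Both upper bounds follow.

\emph{First supremum.} Let $\cX=\mathbb F_p^2$. The output is the multiset of inputs if their sum lies in $\mathcal P$, and is an erasure otherwise. Under the uniform distribution on the unerased inputs,
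\[
  I(X_A;Y|X_{A^c})\ge(2|A|-1)\log p-\log K!.
\]
Hence $\Ccut\ge K\log p-O_K(1)$.

To bound $C(W)$ we use the dependence balance argument of Hekstra and Willems \cite{HW}. In any protocol, independence of the messages gives $\sum_kI(M_k;Y^L|U)\le I(M_{[K]};Y^L|U)$. Let $(X,Y)$ be the input and output at a uniform time $t$, and put $Q=(t,U,Y^{(1:t-1)})$. The chain rule and data processing give
\begin{equation}\label{eq:DB}
  R\le I(X;Y|Q),\quad\textstyle\sum_kI(X_k;Y|Q)\le I(X;Y|Q).
\end{equation}
Let $E$ be the event of no erasure and $\alpha=P(E)$. Then
\begin{align*}
  I(X;Y|Q)&\le\log2+\alpha H(X|Q,E),\\
  I(X_k;Y|Q)&\ge\alpha\big[H(X_k|Q,E)-\log K\big].
\end{align*}
Let $\bar\Delta$ be the average of $\Delta$ over the conditional distributions of $X$ given $Q$ and $E$. By \eqref{eq:DB}, $\alpha\bar\Delta\le\log2+K\log K$. Lemma \ref{lem:par} now gives $R\le\log p+O_K(1)$. Let $p\to\infty$.

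\emph{Second supremum.} Let $m$ be large and $q=\lceil\log m\rceil$. There is a function $\phi:[m]^K\to[q]$ that, on every box $A_1\times\cdots\times A_K$, takes each value at most
\begin{equation}\label{eq:box}
  \frac2q\prod_k|A_k|+2\log m\sum_k|A_k|
\end{equation}
times. To see this, choose $\phi$ uniformly at random. A binomial variable with mean $\mu$ exceeds $2\mu+u$ with probability at most $e^{-u}$. There are at most $m^{n_1+\cdots+n_K}$ boxes with side sizes $n_1,\ldots,n_K$. So the total failure probability is at most $q(m-1)^{-K}<1$.

An input symbol consists of a label in $[K]$, two data symbols in $[m]$ and a key in $[q]$. If the $K$ labels are not distinct, the output is an erasure. Otherwise, sort the first and second data symbols by label into $a,a'\in[m]^K$, and let $w$ be the key with label $1$. The output is $\phi(a')$, together with $a$ if $w=\phi(a)$. This model is symmetric.

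With feedback, user $k$ takes label $k$ and places a fresh uniform symbol in $a'$. It places its previous fresh symbol in $a$, and uses the previous value of $\phi$ as its key. Every step after the first reveals $K$ new symbols, so $C(W)\ge K\log m$.

For IID inputs, the labels are distinct with probability at most $K!/K^K$. Condition on all labels and keys, and suppose that the labels are distinct. The entries of $a$ are then independent. For each entry, put the values of probability at most $m^{-2}$ in a residual class. Divide the others into $O(\log m)$ classes, in each of which probabilities differ by a factor of at most $2$. Condition also on the classes of the entries. The labels, keys, classes and $\phi(a')$ have total entropy $O_K(\log\log m)$.

A residual class occurs with probability at most $K/m$, which contributes $O_K(1)$ to the remaining output entropy. Otherwise $a$ lies in a box, on which its distribution is at most $2^K$ times the uniform one. If the box has at most $m\log^2m$ points, the remaining entropy is at most $\log m+2\log\log m$. If it has more, \eqref{eq:box} shows that $a$ is revealed with probability $O_K(1/\log m)$, and the remaining entropy is $O_K(1)$. Therefore
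\[
  \Ciid\le\frac{K!}{K^K}\log m+O_K(\log\log m).
\]
Let $m\to\infty$.
\end{IEEEproof}

Channels that pass only a pseudorandom set of input tuples were used in \cite{NELH} to study cooperation between encoders. A related extremal question, with non-signaling assistance in place of adaptivity, is answered in \cite{YJ}.

\section{Discussion}

Adaptivity has two uses besides the reallocation of power. It separates the salient variables, so that each can be given its own role. It also makes their values dependent given the past observations. In Theorem \ref{thm:ext} these effects contribute the factors $K^K/K!$ and $K$, respectively, and neither needs a constraint on the inputs. The gain is unbounded in $K$ even for Boolean pools. Let $W_z=P_1$ for $z=\lfloor K/2\rfloor$ and $W_z=P_0$ otherwise, with $0<D(P_1\|P_0)<\infty$. Then $C_*$ is a positive constant. IID inputs hit this count with probability $O(K^{-1/2})$, so $\Ciid=O(K^{-1/2})$.

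Our results have three limitations. We do not reduce the general threshold to a single-letter formula, since it contains a multiple-access feedback capacity. The threshold concerns $P_e\to0$, as in \cite{AS}, and we do not prove that $P_e\to1$ below it. Finally, for growing $K$ the matching design covers pooling models and the linear model. For other models with latent coefficients or infinite alphabets, we prove only the lower bound of Theorem \ref{thm:LB}.

\begin{thebibliography}{99}

\bibitem{AS} C.~Aksoylar and V.~Saligrama, ``Information-theoretic bounds for adaptive sparse recovery,'' arXiv:1402.5731, 2014.

\bibitem{Mal78} M.~B. Malyutov, ``The separating property of random matrices,'' \emph{Math. Notes}, vol.~23, 1978.

\bibitem{MM80} M.~B. Malyutov and P.~S. Mateev, ``Planning of screening experiments for a nonsymmetric response function,'' \emph{Math. Notes}, vol.~27, 1980.

\bibitem{Mal13} M.~B. Malyutov, ``Search for sparse active inputs: A review,'' in \emph{Information Theory, Combinatorics, and Search Theory}, LNCS 7777, Springer, 2013.

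\bibitem{Kra03} G.~Kramer, ``Capacity results for the discrete memoryless network,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.

\bibitem{Ald} M.~Aldridge, ``Adaptive group testing as channel coding with feedback,'' arXiv:1203.5927, 2012.

\bibitem{BJA} L.~Baldassini, O.~Johnson, and M.~Aldridge, ``The capacity of adaptive group testing,'' arXiv:1301.7023, 2013.

\bibitem{Sca} J.~Scarlett, ``Noisy adaptive group testing: Bounds and algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.

\bibitem{WG} H.-P. Wang and V.~Guruswami, ``Isolate and then identify: Rethinking adaptive group testing,'' arXiv:2405.16374, 2024.

\bibitem{HKSZ} L.~Hintze, L.~Krieg, O.~Scheftelowitsch, and H.~Zhu, ``Noisy linear group testing: Exact thresholds and efficient algorithms,'' arXiv:2411.03839, 2024.

\bibitem{MN} M.~L. Malloy and R.~D. Nowak, ``Near-optimal adaptive compressed sensing,'' arXiv:1306.6239, 2013.

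\bibitem{GW} N.~T. Gaarder and J.~K. Wolf, ``The capacity region of a multiple-access discrete memoryless channel can increase with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.

\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{HMR} R.~van~der Hofstad, N.~M\"uller, and C.~Riddlesden, ``An information-theoretic analysis of threshold group testing,'' arXiv:2606.11353, 2026.

\bibitem{SGK} E.~Sula, M.~Gastpar, and G.~Kramer, ``Sum-rate capacity for symmetric Gaussian multiple access channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020, arXiv:1811.09525.

\bibitem{Kra02} G.~Kramer, ``Feedback strategies for white Gaussian interference networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

\bibitem{Kra21} G.~Kramer, ``Feedback gains for Gaussian massive multiple-access channels,'' arXiv:2105.03901, 2021.

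\bibitem{HW} A.~P. Hekstra and F.~M.~J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, 1989.

\bibitem{NELH} P.~Noorzad, M.~Effros, M.~Langberg, and T.~Ho, ``On the power of cooperation: Can a little help a lot?'' in \emph{Proc. IEEE ISIT}, 2014.

\bibitem{YJ} Y.~Yao and S.~A. Jafar, ``The capacity region of the multiple access channel with non-signaling assistance,'' arXiv:2608.13860, 2026.

\end{thebibliography}

\end{document}
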